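# Interior-Point Techniques for Computing Nash Equilibria of Sequential Games with Public Actions

Claude

*Autonomous unpublished manuscript*

We give a deterministic interior-point method for two-person zero-sum sequential games with public actions. With $P$ public states and at most $K$ private hands per player, it finds an $\epsilon$-equilibrium in $\tilde O(PK^{5/2}\log(1/\epsilon))$ operations. For poker games of Hold'em type, whose game trees have $N=\Theta(PK^2)$ leaves, hand rankings yield more. With one private card per player the cost is $\tilde O(N\log(1/\epsilon))$, which is nearly linear in the game tree. With two private cards it is $\tilde O(NK^{1/4}\log(1/\epsilon))$. These bounds allow arbitrary finite sets of bet sizes, ties, and card removal, and involve no condition number. The method also solves linear programs with bounded variables, given a tree decomposition of width $\tau$, in $\tilde O(n\tau^{3/2})$ operations per digit of accuracy. This improves on the randomized bound $\tilde O(n\tau^{(\omega+1)/2})$. All bounds count exact arithmetic operations and use fast matrix multiplication.

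## 1. Introduction.

An equilibrium of a two-person zero-sum game with perfect recall is a saddle point of

$$\min_{\mathbf x\in\mathcal X}\max_{\mathbf y\in\mathcal Y}\langle \mathbf y,A\mathbf x\rangle, \tag{1}$$

where $\mathcal X$ and $\mathcal Y$ are the sequence-form strategy polytopes (von Stengel [25]). A pair $(\mathbf x,\mathbf y)\in\mathcal X\times\mathcal Y$ is an *$\epsilon$-equilibrium* if its duality gap in (1) is at most $\epsilon$.

Hoda et al. [14] compute such a pair with $O(1/\epsilon)$ matrix-vector products. The dependence on the polytopes has since been sharpened (Kroer et al. [17]; Fan et al. [9]). The dependence on $\epsilon$ can be made logarithmic, but then a condition number of the game enters the bound (Gilpin et al. [12]).

Interior-point methods give logarithmic dependence with no condition number. Their obstacle is the cost of the Newton systems, and Hoda et al. [14, §7] raise the question of a method that solves these systems by exploiting the game. Sparse factorizations of $A$ have made general-purpose solvers effective on poker endgames (Zhang and Sandholm [26]; Farina and Sandholm [10]). We ask whether an entire high-accuracy solve can cost about as much as one traversal of the game tree.

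We consider games in which actions are public, with $P$ public states and at most $K$ hands per player in each. Our bounds are listed below. The notation $\tilde O$ hides polylogarithmic factors in the number of variables, $\omega$ is a matrix multiplication exponent, and operation counts are to be multiplied by $\log(1/\epsilon)$.

| Games | Operations | Memory | Theorem |
|---|---|---|---|
| Public actions | $\tilde O(PK^{5/2})$ | $\tilde O(PK^2)$ | 4.2(i) |
| Public actions | $\tilde O(PK^{\omega+1})$ | $\tilde O(PK+K^2)$ | 4.2(ii) |
| Hold'em type, one private card | $\tilde O(PK^2)$ | $\tilde O(PK+K^{8/3})$ | 5.2 |
| Hold'em type, two private cards | $\tilde O(PK^{9/4})$ | $\tilde O(PK^{3/2}+K^{8/3})$ | 5.2 |

In a game of Hold'em type (Definition 5.1), last-round payoffs depend on a ranking of the hands. In addition, the last round contains all but an $O(1/D)$ fraction of the public states, where $D$ is the size of the deck. The standard examples have $N=\Theta(PK^2)$ leaves. So the answer to our question is yes for Leduc and Rhode Island Hold'em, with any deck size and any finite set of bet sizes. For Texas Hold'em with a growing deck the cost is $\tilde O(N^{19/18}\log(1/\epsilon))$.

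For games with many public states, the best earlier bounds we know come from solvers for linear programs with $n$ variables and treewidth $\tau$. Dong et al. [7] use $\tilde O(n\tau^2\log(1/\epsilon))$ operations, and Gu and Song [13] use $\tilde O(n\tau^{(\omega+1)/2}\log(1/\epsilon))$; see also Dong et al. [8]. These algorithms are randomized. Here $n=O(PK)$ and $\tau=O(K)$, so they cost $PK^3$ and $PK^{(\omega+3)/2}$. We lower the exponent of $\tau$ to $3/2$ without randomization (Corollary 3.7). The poker bounds go further, although different boards may rank the hands in unrelated ways.

Our starting point is the lazy updating of Newton systems introduced by Karmarkar [16] and developed by Cohen et al. [6] and van den Brand [2]. We use a dyadic schedule like that of Lee and Vempala [21] and, as in [7, 8], nested dissection (George [11]; Lipton et al. [22]). To these we add two ingredients.

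The first is a test for whether a subgame needs attention. The solvers in [7, 8, 13] use random sketches to find the variables that have moved. We show that the total movement inside a subgame can be read off exactly from its boundary. The identity is a form of Tellegen's theorem [24]. The boundary data play the role of the ranges and counterfactual values of Burch et al. [5].

The second is a procedure that updates the last-round subgames of many boards together. It uses the cumulative sums of Johanson et al. [15] and the bucketing idea in Matoušek's dominance product [23].

Section 2 presents the path-following method, and §3 implements it on a dissection. Sections 4 and 5 treat games with public actions and games of Hold'em type. Section 6 discusses what remains open.

## 2. Path following.

Let $M\in\mathbb R^{\nu\times\nu}$ be skew-symmetric and let $\mathbf q\in\mathbb R^\nu$. We seek $\mathbf z,\mathbf s\ge0$ with $\mathbf s=M\mathbf z+\mathbf q$ and $\langle\mathbf z,\mathbf s\rangle$ small. Let $L$ be the least positive integer with $2^L\ge128(L+1)^4\sqrt\nu$, and put

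$$J:=2^L=\tilde O(\sqrt\nu),\qquad \Lambda:=L+1,\qquad \gamma:=\frac1{32\Lambda^4},\qquad\theta:=\Lambda\gamma .$$

**Definition 2.1.** A pair $\mathbf z,\mathbf s>0$ with $\mathbf s=M\mathbf z+\mathbf q$ is *$\mu$-centered* if $|z_is_i-\mu|\le2\theta^2\mu$ for all $i$.

The procedure below halves $\mu$ in $J$ steps. Let $\mu_j:=\mu(1-j/(2J))$. For $0<j<J$ let $2^{\ell(j)}$ be the largest power of two dividing $j$, and let $\ell(0):=L$. To *anchor* coordinate $i$ at time $a$ is to set

$$a_i:=a,\quad \bar z_i:=z_i^a,\quad \bar s_i:=s_i^a,\quad w_i:=\bar z_i\bar s_i,\quad g_i:=2^{-\ell(a)}\big(\mu_{a+2^{\ell(a)}}-w_i\big).$$

The *movement* of coordinate $i$ between two times is $\big((\Delta z_i/\bar z_i)^2+(\Delta s_i/\bar s_i)^2\big)^{1/2}$, where $\Delta$ denotes the change between those times.

**Algorithm 1** (`halve`$(\mathbf z^0,\mathbf s^0,\mu)$)

(i) Anchor all coordinates at time $0$, and let $S_0:=\{1,\dots,\nu\}$.

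(ii) For $j=1,\dots,J$:

  (a) Define $(\mathbf z^j,\mathbf s^j)$ by $\mathbf s^j=M\mathbf z^j+\mathbf q$ and
$$\bar s_i(z_i^j-\bar z_i)+\bar z_i(s_i^j-\bar s_i)=(j-a_i)g_i\quad\text{for all }i. \tag{2}$$

  (b) If $j<J$, let $S_j'$ be the union of the sets $S_a$ with $j-2^{\ell(j)}<a<j$. Let $S_j''$ consist of the other coordinates whose movement from $j-2^{\ell(j)}$ to $j$ exceeds $\gamma$. Anchor $S_j:=S_j'\cup S_j''$ at time $j$.

(iii) Return $(\mathbf z^J,\mathbf s^J)$.

Eliminating $\mathbf s^j$ turns step (a) into

$$H\mathbf z^j=\mathbf b^0+j\mathbf b^1,\qquad H:=M+\operatorname{diag}(\bar s_i/\bar z_i). \tag{3}$$

The symmetric part of $H$ is positive definite, so every principal submatrix of $H$ is invertible. Anchoring coordinate $i$ changes only $H_{ii}$, $b_i^0$, and $b_i^1$, and it leaves the current solution unchanged. Thus the iterates never need to be accumulated: each is the solution of one linear system.

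**Theorem 2.2.** *If the input of* `halve` *is $\mu$-centered, then its output is $\mu/2$-centered. Moreover:*

(i) *$\mu/4\le w_i\le5\mu/4$ at all times;*

(ii) *in each step, the vector of movements has Euclidean norm at most $\gamma$;*

(iii) *$|S_j|\le2\cdot4^{\ell(j)}$ for $0\le j<J$.*

PROOF. We prove (ii) and (iii) by induction on time, together with the claim that a coordinate anchored at time $a$ satisfies

$$|w_i-\mu_a|\le2(\Lambda-\ell(a))\theta^2\mu. \tag{4}$$

Since $2\Lambda\theta^2\le1/4$, (4) implies (i). Both (4) and (iii) hold at time $0$.

Call $a':=a+2^{\ell(a)}\le J$ the *deadline* of time $a$. If $a'<J$, then $\ell(a')>\ell(a)$, so $S_a\subseteq S'_{a'}$. Hence in step $j$ every anchor time satisfies $a<j\le a+2^{\ell(a)}$. For each value of $\ell(a)$, at most one time $a$ does so.

We have $g_i=-\mu/(2J)+2^{-\ell(a_i)}(\mu_{a_i}-w_i)$. Group the coordinates by anchor time and apply (4) and (iii) to get

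$$\|\mathbf g\|\le\frac{\mu\sqrt\nu}{2J}+2\Lambda\theta^2\mu\sqrt{2\Lambda}\le\frac{\mu\gamma}4 .$$

Let $u_i:=\Delta z_i/\bar z_i$ and $v_i:=\Delta s_i/\bar s_i$ be the relative changes in step $j$. By (2), $w_i(u_i+v_i)=g_i$. By skew-symmetry, $\sum_iw_iu_iv_i=\langle\Delta\mathbf z,M\Delta\mathbf z\rangle=0$. Therefore

$$\sum_iw_i(u_i^2+v_i^2)=\sum_ig_i^2/w_i\le\mu\gamma^2/4,$$

and (ii) follows from (i).

Now fix $i$ and let $a:=a_i$. Repeatedly clearing the lowest binary one of $j-1$ divides $[a,j-1]$ into at most $L$ intervals $[j'-2^{\ell(j')},j']$. Coordinate $i$ belongs to none of these $S_{j'}$, so it moved at most $\gamma$ in each interval. It also moved at most $\gamma$ in step $j$. Its movement since time $a$ is thus at most $\theta<1$, which gives $z_i^j,s_i^j>0$. By (2),

$$z_i^js_i^j-\mu_j=\Big(1-\frac{j-a}{2^{\ell(a)}}\Big)(w_i-\mu_a)+(z_i^j-\bar z_i)(s_i^j-\bar s_i).$$

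The last term has magnitude at most $w_i\theta^2/2\le\theta^2\mu$. If $j$ is the deadline of $a$, the first term vanishes. Otherwise $\ell(j)<\ell(a)$. In both cases (4) holds if $i$ is anchored at time $j$. In step $J$ every deadline equals $J$, so the output is $\mu/2$-centered.

Finally, let $j<J$ and $\ell:=\ell(j)$. Coordinates outside $S'_j$ keep their anchors for the $2^\ell$ steps ending at $j$. By (ii) and the triangle inequality, their vector of movements has norm at most $2^\ell\gamma$. So $|S''_j|\le4^\ell$. Since $S_j$ is contained in the union of the $S''_a$ with $j-2^\ell<a\le j$,

$$|S_j|\le4^\ell+\sum_{m<\ell}2^{\ell-1-m}4^m\le2\cdot4^\ell.\qquad\square$$

A *box game* is a saddle-point problem for a bi-affine function in which each variable ranges over a bounded interval. Rescale the intervals to $[0,2]$ and collect all variables in $\boldsymbol\xi$. The gradient, with the maximizer's part negated, then has the form $\Omega\boldsymbol\xi+\boldsymbol\kappa$ with $\Omega$ skew-symmetric. Set

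$$\mathbf z=(\boldsymbol\xi,\boldsymbol\zeta),\qquad M=\begin{bmatrix}\Omega&I\\-I&0\end{bmatrix},\qquad\mathbf q=(\boldsymbol\kappa,2\cdot\mathbf 1). \tag{5}$$

**Proposition 2.3.** *For $0<\epsilon\le1/2$, a point of the box game with duality gap at most $\epsilon$ is found by $O(\log(\nu(1+\|\Omega\mathbf 1+\boldsymbol\kappa\|_\infty)/\epsilon))$ calls of* `halve`.

PROOF. The point $\boldsymbol\xi=\mathbf 1$, $\boldsymbol\zeta=\mu\mathbf 1$ is $\mu$-centered for $\mu=1+\|\Omega\mathbf 1+\boldsymbol\kappa\|_\infty/\theta^2$. For any $\mu$-centered pair and any $\boldsymbol\xi'$ in the box,

$$\langle\Omega\boldsymbol\xi+\boldsymbol\kappa,\boldsymbol\xi-\boldsymbol\xi'\rangle\le\langle\Omega\boldsymbol\xi+\boldsymbol\kappa+\boldsymbol\zeta,\boldsymbol\xi\rangle+\langle\boldsymbol\zeta,2\cdot\mathbf 1-\boldsymbol\xi\rangle=\langle\mathbf z,\mathbf s\rangle\le2\nu\mu .$$

The maximum of the left side over $\boldsymbol\xi'$ is the duality gap. $\square$

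Whenever we group variables below, $\zeta_i$ goes with $\xi_i$.

## 3. Dissections.

This section shows how to run `halve` without computing most entries of the iterates.

We count arithmetic operations and comparisons. Fix $\omega\in(2,19/8]$ such that $f\times f$ matrices can be multiplied and inverted in $O(f^\omega)$ operations and $O(f^2)$ space (Le Gall [19]; Bunch and Hopcroft [4]). By cutting into square blocks, a product whose three dimensions are $f,f,k$, in any order, costs

$$O(f^2\sqrt k+kf^{\omega-1}). \tag{6}$$

This is $O(f^2\sqrt k)$ when $k=O(f)$.

**Definition 3.1.** A *dissection* of $M$ is a rooted tree of depth $\tilde O(1)$, with $O(1)$ children per node, in which each node $v$ has disjoint index sets $C_v$ and $\partial_v$ satisfying the following.

(i) The root's set $C_v$ contains all indices. The sets $C_u$ of the children $u$ of $v$ are disjoint subsets of $C_v$. The rest of $C_v$ is denoted $I_v$.

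(ii) $M_{ij}=0$ whenever $i\in C_v$ and $j\notin C_v\cup\partial_v$.

(iii) $\partial_u\subseteq I_v\cup\partial_v$ for each child $u$ of $v$.

The *front size* of $v$ is $f_v:=|I_v\cup\partial_v|$. Nodes with empty $C_v$ are discarded.

Consider $H\mathbf z=\mathbf b$ and drop the subscript $v$ from index sets. Call $\mathbf z_\partial$ the *input* of $v$ and $\boldsymbol\phi_v:=M_{\partial C}\mathbf z_C$ its *output*. The equations indexed by $C$ give

$$\boldsymbol\phi_v=R_v\mathbf z_\partial+\boldsymbol\rho_v,\qquad R_v:=-M_{\partial C}H_{CC}^{-1}M_{C\partial},\qquad\boldsymbol\rho_v:=M_{\partial C}H_{CC}^{-1}\mathbf b_C .$$

Padding with zeros and summing over the children $u$ of $v$, let

$$\Phi:=\begin{bmatrix}H_{II}&M_{I\partial}\\M_{\partial I}&0\end{bmatrix}+\sum_uR_u,\qquad\boldsymbol\psi:=\sum_u\boldsymbol\rho_u .$$

The block $\Phi_{II}$ is a Schur complement of $H_{CC}$, so it is invertible. Block elimination gives

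$$\begin{aligned}R_v&=\Phi_{\partial\partial}-\Phi_{\partial I}\Phi_{II}^{-1}\Phi_{I\partial},\\ \boldsymbol\rho_v&=\boldsymbol\psi_\partial+\Phi_{\partial I}\Phi_{II}^{-1}(\mathbf b_I-\boldsymbol\psi_I),\\ \mathbf z_I&=\Phi_{II}^{-1}(\mathbf b_I-\boldsymbol\psi_I-\Phi_{I\partial}\mathbf z_\partial).\end{aligned} \tag{7}$$

A *factorization* stores $\Phi$, $\Phi_{II}^{-1}$, and $R_v$ at each node. It is built in $O(\sum_vf_v^\omega)$ operations. A solve then consists of an upward pass for the $\boldsymbol\rho_v$ and a downward pass for the $\mathbf z_I$.

**Proposition 3.2.** (i) *A pass with $k$ right-hand sides costs $O(f_v^2\sqrt k+kf_v^{\omega-1})$ at node $v$. The upward pass may omit right-hand sides that vanish on $C_v$. The downward pass may skip $v$ if no entry in $C_v$ is wanted.*

(ii) *Suppose diagonal entries of $H$ change, $k$ of them in $C_v$. Once its children are updated, $v$ can be updated in $O(f_v^2\sqrt k)$ operations. The change in $R_v$ is obtained as a product with inner dimension at most $k$.*

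PROOF. Part (i) follows from (6) and (7). For (ii), if $k\ge f_v$, recompute the node and take the identity as one factor. Otherwise $\Phi$ changes by a known product $UV^{\mathsf T}$ of inner dimension at most $k$. Woodbury's formula updates $\Phi_{II}^{-1}$, and $R_v$ changes by

$$(U_\partial-\Phi_{\partial I}\Phi_{II}^{-1}U_I)\,(\mathrm{Id}+V_I^{\mathsf T}\Phi_{II}^{-1}U_I)^{-1}\,(V_\partial^{\mathsf T}-V_I^{\mathsf T}\Phi_{II}^{-1}\Phi_{I\partial}),$$

where $\Phi$ has its old value. The middle inverse exists because the old and new $\Phi_{II}$ are both invertible. Apply (6). $\square$

We shall also use large leaves that have their own implementation.

**Definition 3.3.** A node implemented by (7) has *cost* $\beta_v:=f_v^2$. A leaf implemented in another way has cost $\beta_v\ge|C_v|$ if it supports two operations.

(i) Given $\mathbf b_C$ and $\mathbf z_\partial$, it computes $\mathbf z_C$ and $\boldsymbol\phi_v$ in $\tilde O(\beta_v)$ operations.

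(ii) After $k$ diagonal entries change, it updates itself and $R_v$ in $\tilde O(\beta_v\sqrt k)$ operations. It returns the change in $R_v$ as a product with inner dimension at most $k$.

**Theorem 3.4.** *Once the nodes have been initialized, each call of* `halve` *takes $\tilde O(\Gamma\sqrt\nu)$ operations, where $\Gamma:=(\sum_v\beta_v^2)^{1/2}$. It stores $\tilde O(1)$ copies of each node.*

The proof rests on the following identity. Let $G_v:=\sum_{i\in C_v}g_i^2/w_i$.

**Lemma 3.5.** *Suppose no coordinate of $C_v$ is anchored strictly between times $j-m$ and $j$. Let $m_i$ be the movement of coordinate $i$ between these times. Then*

$$\sum_{i\in C_v}w_im_i^2=m^2G_v+2\langle\Delta\mathbf z_\partial,\Delta\boldsymbol\phi_v\rangle. \tag{8}$$

PROOF. By (2), $\bar s_i\Delta z_i+\bar z_i\Delta s_i=mg_i$. Squaring and dividing by $w_i$ gives $w_im_i^2=m^2g_i^2/w_i-2\Delta z_i\Delta s_i$. Also $\Delta\mathbf s_C=M_{CC}\Delta\mathbf z_C+M_{C\partial}\Delta\mathbf z_\partial$, so skew-symmetry gives

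$$\langle\Delta\mathbf z_C,\Delta\mathbf s_C\rangle=-\langle\Delta\mathbf z_\partial,M_{\partial C}\Delta\mathbf z_C\rangle=-\langle\Delta\mathbf z_\partial,\Delta\boldsymbol\phi_v\rangle.\qquad\square$$

PROOF OF THEOREM 3.4. Keep copies $0,\dots,L$ of the system (3) and its factorization. In each copy, node $v$ also stores $G_v$ and the vectors $\boldsymbol\rho_v$ for $\mathbf b^0$ and $\mathbf b^1$.

*Updates.* Update copy $\ell$ after the anchoring at each time $j$ divisible by $2^\ell$. Every coordinate anchored since its previous update lies in $S_j$. Let $k_v:=|S_j\cap C_v|$. On each level of the dissection, the Cauchy–Schwarz inequality and Theorem 2.2(iii) give

$$\sum_v\beta_v\sqrt{k_v}\le\Gamma\sqrt{|S_j|}=O(\Gamma2^{\ell(j)}).$$

*Finding $S_j$.* Let $\ell:=\ell(j)$. Before the updates at time $j$, copy $\ell$ determines $\mathbf z^{j-2^\ell}$ and copy $0$ determines $\mathbf z^j$. Run both downward passes together. *Opening* a node computes, at both times, its entries $\mathbf z_I$ and the inputs and outputs of its children. The entries $\mathbf s_I$ follow from (2).

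Open the root. Open a child $v$ of an opened node if $C_v$ meets $S'_j$. Otherwise evaluate the right side of (8), and open $v$ if it exceeds $\mu\gamma^2/4$. Since $w_i\ge\mu/4$, every node containing a coordinate of $S_j$ is opened. We therefore obtain $S_j$ and its new anchors.

On each level, at most $2\cdot4^\ell$ nodes meet $S_j'$. For the other nodes, the quantities (8) sum to at most $(5\mu/4)4^\ell\gamma^2$ by Theorem 2.2. So at most $7\cdot4^\ell$ nodes are opened per level. By Cauchy–Schwarz, their total cost is $\tilde O(\Gamma2^\ell)$.

Finally, $\sum_{j<J}2^{\ell(j)}=O(J\Lambda)=\tilde O(\sqrt\nu)$. The full pass at time $J$ costs $\tilde O(\Gamma\sqrt\nu)$, as there are $\tilde O(\nu)$ nodes. $\square$

Recall that a *tree decomposition* of $M$ is a tree of index sets, called *bags*, with two properties. The bags containing any one index form a nonempty subtree, and $i$ and $j$ share a bag whenever $M_{ij}\ne0$. By duplicating bags, we may assume maximum degree three. The next construction is a standard balancing argument (compare Bodlaender and Hagerup [1]).

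**Lemma 3.6.** *A tree of maximum degree three can be split recursively, one edge at a time, so that each subtree produced has at most four edges leaving it. Sizes fall by a factor $3/4$ every two levels.*

PROOF. If at most three edges leave the subtree, cut off the largest branch at a centroid. Both parts then have at most $3/4$ of the nodes. If four edges leave, the degree bound provides an edge that separates them into two pairs. Cut it, so that three edges leave each part. $\square$

Apply this to a tree decomposition. For each subtree, let $C_v$ be the indices that occur only in its bags, and let $\partial_v$ be the other indices in its bags. This is a dissection. If there are $p$ bags of size $O(\tau)$, it has $O(p)$ nodes, each of front size $O(\tau)$.

**Corollary 3.7.** *Consider a feasible linear program $\min\{\langle\mathbf c,\mathbf x\rangle:B\mathbf x=\mathbf d,\ \mathbf l\le\mathbf x\le\mathbf u\}$ whose data have magnitude at most $W\ge2$. Suppose the row–column incidence graph of $B$ has $n$ vertices, and a tree decomposition of width $\tau$ with $O(n)$ bags is given. For $0<\epsilon\le1/2$, a deterministic algorithm finds $\mathbf l\le\mathbf x\le\mathbf u$ with $\|B\mathbf x-\mathbf d\|_1\le\epsilon$ and $\langle\mathbf c,\mathbf x\rangle\le\mathrm{OPT}+\epsilon$ in $\tilde O(n\tau^{3/2}\log(W/\epsilon))$ operations.*

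PROOF. Restrict the Lagrange multipliers to $[-Y,Y]$, where $Y:=1+2nW^2/\epsilon$. A gap of $\epsilon$ in this box game gives $\langle\mathbf c,\mathbf x\rangle+Y\|B\mathbf x-\mathbf d\|_1\le\mathrm{OPT}+\epsilon$, which implies both requirements.

Make the decomposition binary and charge each index to its highest bag. Working upward, merge connected bags until their charge reaches $\tau$. Each merged bag contains only the $O(\tau)$ indices charged to it and those of its top bag. This leaves $O(n/\tau)$ bags of size $O(\tau)$, so $\Gamma=O(\tau^2\sqrt{n/\tau})$. Initialization costs $O(n\tau^{\omega-1})$. Apply Theorem 3.4 and Proposition 2.3. $\square$

The bounds in [7, 13] use the graph in which two constraints are adjacent if they share a variable. Width $\tau$ for that graph gives width at most $\tau+1$ for the incidence graph.

## 4. Games with public actions.

From now on, payoffs lie in $[-1,1]$ and $0<\epsilon\le1/2$.

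**Definition 4.1.** A *game with public actions* has a tree of $P$ public states. Each internal state belongs to one player or to chance. At each state, each player holds one of at most $K$ *hands*, which records that player's private signals so far. Signals arrive only at chance states, and a hand determines the hand held at the parent state.

Signals may be correlated. The poker abstractions that Hoda et al. [14] model by uniform treeplexes are of this form.

Let $x_o(h)$ be the minimizer's realization weight at state $o$ with hand $h$. The polytope $\mathcal X$ is defined by $\mathbf x\ge0$ and three kinds of equations:

- At the root, $x_o(h)=1$.
- At a state of the minimizer, $\sum_{o'}x_{o'}(h)=x_o(h)$, with the sum over the children $o'$.
- At any other state, $x_{o'}(h')=x_o(h)$ for each child $o'$ and each hand $h'$ extending $h$.

Write these as $E_1\mathbf x=\mathbf e_1$, and write the maximizer's equations as $E_2\mathbf y=\mathbf e_2$. The payoff is $\sum_o\langle\mathbf y_o,A_o\mathbf x_o\rangle$, summed over terminal states, with chance probabilities included in $A_o$.

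**Theorem 4.2.** *Suppose each entry of each $A_o$ can be read in constant time. An $\epsilon$-equilibrium of a game with public actions can be computed deterministically with either*

(i) *$\tilde O(PK^{5/2}\log(1/\epsilon))$ operations and $\tilde O(PK^2)$ memory, or*

(ii) *$\tilde O(PK^{\omega+1}\log(1/\epsilon))$ operations and $\tilde O(PK+K^2)$ memory.*

PROOF. Let $\Pi:=1+\sum_{i,j}|A_{ij}|$, and consider the box game

$$\langle\mathbf y,A\mathbf x\rangle+\langle\mathbf u,\mathbf e_1-E_1\mathbf x\rangle+\langle\mathbf v,\mathbf e_2-E_2\mathbf y\rangle. \tag{9}$$

The minimizer controls $\mathbf x,\mathbf v$ and the maximizer controls $\mathbf y,\mathbf u$. Entries of $\mathbf x,\mathbf y$ lie in $[0,1]$, and entries of $\mathbf u,\mathbf v$ lie in $[-\Pi,\Pi]$.

Given $\mathbf x$ in the box, obtain $\hat{\mathbf x}\in\mathcal X$ by working down from the root. Rescale the left side of each equation to the required total, splitting equally if that side is zero. The error in an entry is at most the error in its parent plus the residual of its equation. Hence $\|\hat{\mathbf x}-\mathbf x\|_\infty\le\|E_1\mathbf x-\mathbf e_1\|_1$. It follows that the maximum of (9) against $(\mathbf x,\mathbf v)$ is at least

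$$\Pi\|E_1\mathbf x-\mathbf e_1\|_1+\max_{\mathbf y'\in\mathcal Y}\langle\mathbf y',A\mathbf x\rangle\ge\max_{\mathbf y'\in\mathcal Y}\langle\mathbf y',A\hat{\mathbf x}\rangle .$$

The symmetric bound holds for $\hat{\mathbf y}$. So a gap of $\epsilon$ in (9) yields an $\epsilon$-equilibrium.

Let $V_o$ contain $\mathbf x_o$, $\mathbf y_o$, the multipliers of the sum equations at $o$, and the multipliers of the equations that copy or initialize weights at $o$. Then $|V_o|=O(K)$ and $\nu=O(PK)$. Nonzeros of $M$ join only equal or adjacent states. The bags $V_o\cup V_{\mathrm{parent}(o)}$ therefore form a tree decomposition. At a state $o$ with more than two children, insert a binary tree of *connector* bags equal to $V_o$.

Lemma 3.6 gives a dissection with $O(P)$ nodes of front size $O(K)$. Thus $\Gamma=O(\sqrt PK^2)$, and Theorem 3.4 proves (i).

For (ii), stop splitting at subtrees of at most $K$ bags. This leaves $\tilde O(1+P/K)$ nodes. A leaf stores $R_v$ and its anchors, but no factorization. It recomputes $R_v$ and $\boldsymbol\rho_v$ by evaluating (7) depth first, in $\tilde O(K^2)$ space. It computes $\mathbf z_C$ by descending and recomputing the children's data at each node, which costs an extra factor of the depth. A change in $R_v$ has rank at most $k$ and is factored by Gaussian elimination. So each leaf has cost $K^{\omega+1}$, or $PK^\omega$ if it is the only node. Theorem 3.4 gives the claim. $\square$

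## 5. Games of Hold'em type.

Writing down one $K\times K$ matrix for every board already takes time comparable to the game tree. To improve on Theorem 4.2 we maintain only sums of these matrices over many boards.

**Definition 5.1.** Let $c\in\{1,2\}$ and $K:=\binom Dc$. A game with public actions is of *Hold'em type* if the following hold.

(i) Hands are $c$-element subsets of a deck of $D$ cards. They are dealt once, at the start. Hands that conflict with the public cards are dropped.

(ii) Certain chance states are *last deals*. Each child of a last deal roots a subtree without chance states, called an *ending*.

(iii) Each ending comes with a ranking of the hands, in which ties are allowed. At each of its terminal states, $A_o(h,h')=0$ if $h\cap h'\neq\emptyset$. Otherwise $A_o(h,h')$ equals $\pi_o^+$, $\pi_o^0$, or $\pi_o^-$ according as $h$ beats, ties, or loses to $h'$.

(iv) The states outside the endings, called *early*, number $O(P/D)$.

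EXAMPLE 1. Leduc and Rhode Island Hold'em ($c=1$) and Texas Hold'em ($c=2$) qualify, with any deck size and any finite set of bet sizes (see Billings et al. [3] and [14] for the games). For (iv), every decision state except the first of a round offers a check or call that ends the round. So last deals form a constant fraction of the early states, and each has $\Omega(D)$ children. These games have $N=\Theta(PK^2)$ leaves. Texas Hold'em has $N=\Omega(D^9)$, so $\sqrt{K/D}=O(N^{1/18})$.

**Theorem 5.2.** *An $\epsilon$-equilibrium of a game of Hold'em type can be computed deterministically in*

$$\tilde O\big(PK^2\sqrt{K/D}\,\log(1/\epsilon)\big)$$

*operations, using $\tilde O(PK^2/D+K^{8/3})$ memory.*

We need one fact about rectangular products. A $K\times K^{1.3}$ by $K^{1.3}\times K$ product costs $O(K^{21/8})$ operations (Le Gall [18]; Le Gall and Urrutia [20] obtain an exponent below $2.622$). Consequently,

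$$\text{a }K\times k\text{ by }k\times K\text{ product costs }O(K^2\sqrt k)\quad\text{for }k=O(K^{4/3}). \tag{10}$$

For $k\le K^{5/4}$ this follows from (6). For $K^{5/4}\le k\le K^{1.3}$, pad with zeros. For larger $k$, cutting into blocks costs $O(kK^{1.325})=O(K^2\sqrt k)$.

### 5.1. A sparse formulation.

Within each ending, replace a choice among several actions by successive binary choices of the same player. This changes $P$ by a constant factor. Sort the ending's hands from weakest to strongest. Cut the list into at most $D$ consecutive *groups* of at most $r:=\lceil K/D\rceil$ hands.

Fix a terminal state $o$ of the ending. There are $O(r)$ sets $U$ of fewer than $c$ cards. For each such set and each group $t$, let $\sigma_t(U)$ be the sum of $x_o(h')$ over hands $h'\supseteq U$ in groups before $t$. Let $\sigma'_t(U)$ be the part of this sum that comes from hands tied with the first hand of group $t$.

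Let $h$ lie in group $t$, and let $\chi(h)$ indicate whether it ties with that first hand. By inclusion–exclusion, earlier groups contribute

$$\sum_{U\subsetneq h}(-1)^{|U|}\Big(\pi_o^+\sigma_t(U)+(\pi_o^0-\pi_o^+)\chi(h)\,\sigma'_t(U)\Big)$$

to $(A_o\mathbf x_o)(h)$. Each of $\sigma_{t+1}(U)$ and $\sigma'_{t+1}(U)$ is a sum of entries $x_o(h')$ from group $t$ and at most one variable $\sigma_t(U)$ or $\sigma'_t(U)$. Later groups are handled by the same construction in reverse order.

Collecting all these sums in $\boldsymbol\sigma_o$, we have

$$A_o\mathbf x_o=A'_o\mathbf x_o+B_o\boldsymbol\sigma_o,\qquad T_o\boldsymbol\sigma_o=Q_o\mathbf x_o .$$

Here $A'_o$ and $B_o$ couple only variables in the same group, and $T_o^{-1}$ has entries in $\{0,1\}$. In (9), replace $\langle\mathbf y_o,A_o\mathbf x_o\rangle$ by

$$\langle\mathbf y_o,A'_o\mathbf x_o+B_o\boldsymbol\sigma_o\rangle+\langle\boldsymbol\lambda_o,Q_o\mathbf x_o-T_o\boldsymbol\sigma_o\rangle. \tag{11}$$

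The minimizer controls $\boldsymbol\sigma_o$ and the maximizer controls $\boldsymbol\lambda_o$, in boxes of sufficiently large radius $O(K)$. Either player can make (11) equal to the original payoff, by choosing $\boldsymbol\sigma_o=T_o^{-1}Q_o\mathbf x_o$ or $\boldsymbol\lambda_o=T_o^{-\mathsf T}B_o^{\mathsf T}\mathbf y_o$. So the rounding in Theorem 4.2 remains valid. Add the new variables to $V_o$, which still has size $O(K)$.

The variables of an ending now fall into *cells* $(o,t)$ of size $O(r)$, one for each state and group. Put the multiplier of each recurrence in the group whose entries it sums. Apart from the links to the last deal, a nonzero of $M$ in an ending is then of one of three kinds:

- It lies within a cell.
- It joins adjacent states in the same group.
- It joins adjacent groups at the same state. Each row has at most one nonzero of this kind.

### 5.2. Updating many boards together.

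Use the tree decomposition from Theorem 4.2. Call a bag *late* if it belongs to a state of an ending or is a connector at a last deal. The other bags number $O(P/D)$. Apply Lemma 3.6, but stop at any subtree that consists of at most $D$ late bags. We call the resulting node a *late leaf*.

**Lemma 5.3.** *A late leaf has cost $O(K^2)$. It can be initialized in $\tilde O(K^{8/3})$ operations, stores $\tilde O(K^2)$ numbers, and uses $\tilde O(K^{8/3})$ temporary space.*

PROOF. The set $C$ of the leaf is a union of sets $V_o$ of states in endings. Call these states *interior*, and write $H$ for $H_{CC}$. This matrix has one diagonal block $H_\eta$ for each ending $\eta$ that occurs, and $R_v$ is a corresponding sum $\sum_\eta R_\eta$.

The leaf's bags in ending $\eta$ form a subtree $\mathcal T_\eta$ with $b_\eta$ bags. Put $F_\eta:=b_\eta r$, so that

$$\sum_\eta F_\eta\le Dr=O(K). \tag{12}$$

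Call an interior state a *port* if it is adjacent to a state that is not interior. At most five edges of the decomposition leave $\mathcal T_\eta$, and endings are binary. So each ending has $O(1)$ ports. Only port variables are coupled to $\partial_v$, each by $O(1)$ nonzeros.

*Step 1: dissecting one ending.* The groups have a path decomposition with bags $\{t,t+1\}$. For each scale $m=1,2,4,\dots,2^{\lceil\log_2D\rceil}$, form *regions* $\mathcal T'\times\mathcal I$. Here $\mathcal T'$ is a maximal subtree with at most $m$ bags in the splitting of $\mathcal T_\eta$ by Lemma 3.6, and $\mathcal I$ is a dyadic interval of $m$ path bags.

A cell occurs in a pair of bags if its state and its group do. For each region $u$, let $C_u$ consist of the interior variables whose cells occur only in that region. Let $\partial_u$ consist of the other interior variables that occur there. This is a dissection of $H_\eta$.

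At scale $m$ there are $\tilde O((1+b_\eta/m)D/m)$ regions. Their boundaries, and hence their fronts, have size $O(r\min\{m,b_\eta\})$. Only $O(D/m)$ of them contain port variables. Therefore

$$\max_uf_u=O(F_\eta),\qquad\sum_uf_u^2=\tilde O(F_\eta K),\qquad\sum_{u\text{ meets a port}}f_u=\tilde O(K). \tag{13}$$

Maintain factorizations of every $H_\eta$ and $H_\eta^{\mathsf T}$. By (12), (13), and Proposition 3.2, they occupy $\tilde O(K^2)$ space and are built in $\tilde O(K^{19/8})$ operations. A solve costs $\tilde O(K^2)$, and $k$ diagonal changes cost $\tilde O(K^2\sqrt k)$. It remains to maintain $R_v$.

*Step 2: solves observed at the ports.* Take $k$ right-hand sides for $H_\eta$ or its transpose. Suppose each is a unit vector or is supported on the ports, and only port entries of the solutions are wanted. Then each right-hand side involves only the regions meeting a port and at most one further region per scale. By Proposition 3.2(i), (13), and $\omega-2\le3/8$, the cost is

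$$\tilde O\big(F_\eta K\sqrt k+kKF_\eta^{3/8}\big). \tag{14}$$

Write $R(H):=-M_{\partial C}H^{-1}M_{C\partial}$. Suppose $H-H'$ is supported on $Z\times Z$ and has at most one nonzero per row. Let $E_Z$ consist of the columns of the identity indexed by $Z$. Then

$$R(H)-R(H')=\big(M_{\partial C}H^{-1}E_Z\big)\,\big((H-H')_{ZZ}\,E_Z^{\mathsf T}H'^{-1}M_{C\partial}\big). \tag{15}$$

Let $k:=|Z|$, and let $F$ be the largest $F_\eta$ among the endings involved. By (12) and (14), the two factors in (15) cost

$$\tilde O\big(K^2\sqrt k+kKF^{3/8}\big). \tag{16}$$

*Step 3: small updates.* Call an ending *large* if $F_\eta>K^{8/9}$, and *small* otherwise. Store the sums of $R_\eta$ over the two classes separately.

Suppose $k\le\max\{K,|\partial_v|\}=O(K)$ diagonal entries change. Apply (15) to the new and old matrices. Both (16) and the multiplication of the factors cost $\tilde O(K^2\sqrt k)$. This also supplies the factors required by Definition 3.3.

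For larger $k$, the identity matrix serves as one of those factors, so it suffices to compute the new $R_v$.

*Step 4: large endings.* By (12), there are $O(K^{1/9})$ of these. Recompute each $R_\eta$ using $O(K)$ right-hand sides. By (14), the total cost is

$$\tilde O(K^{5/2}+K^{19/8+1/9})=\tilde O(K^{5/2})=\tilde O(K^2\sqrt k).$$

*Step 5: small endings.* Now $F^{3/8}\le K^{1/3}$. By (16) and (10), evaluating (15) in full costs

$$\tilde O(K^2\sqrt{|Z|})\qquad\text{whenever }|Z|=O(K^{4/3}). \tag{17}$$

This handles $k\le K^{4/3}$. For $k>K^{4/3}$, we compute the sum over small endings afresh in $\tilde O(K^{8/3})=\tilde O(K^2\sqrt k)$ operations, as follows.

Divide the groups of each ending into $O(K^{1/3})$ runs, each of $O(D/K^{1/3})$ consecutive groups. Obtain $H'$ from $H$ by deleting the entries that join different runs. It is again a skew-symmetric matrix plus a positive diagonal, and we factor it on the same dissections. By (12), the deleted entries involve $O(K^{4/3})$ indices. So (17) computes $R(H)-R(H')$ within the budget.

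To compute $R(H')$, note that $H'_\eta$ is block diagonal over runs and that each run has $O(K^{2/3})$ port variables. One right-hand side can carry a unit vector in every run at once. Hence $O(K^{2/3})$ right-hand sides give all port-to-port entries of $(H'_\eta)^{-1}$. By (14) and (12), this costs

$$\sum_\eta\tilde O\big(F_\eta K^{4/3}+K^{5/3}F_\eta^{3/8}\big)=\tilde O(K^{8/3}).$$

Each of the at most $D$ endings contributes $O(K^{5/3})$ nonzeros to $R(H')$, so adding them is also within the budget.

Initialization uses Step 1, Step 4, and this last computation. $\square$

PROOF OF THEOREM 5.2. Every subtree that was split has more than $D$ bags or contains a bag that is not late. There are $O(P/D)$ such subtrees on each level. So the dissection has $\tilde O(P/D)$ nodes, each of cost $O(K^2)$ by Lemma 5.3. Since $\nu=O(PK)$, Theorem 3.4 bounds each call of `halve` by

$$\tilde O\big(\sqrt{PK}\cdot\sqrt{P/D}\cdot K^2\big)=\tilde O\big(PK^2\sqrt{K/D}\big).$$

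Initialization costs $\tilde O(PK^{8/3}/D)$, which is no larger because $K\le D^2$. Proposition 2.3 bounds the number of calls. Each node stores $\tilde O(K^2)$ numbers, and the temporary space is shared. $\square$

## 6. Conclusions and future research.

In a game with public actions, the change inside a subgame can be measured at its boundary. An interior-point method can therefore leave most subgames untouched in most steps, and it spends $\tilde O(K^{5/2})$ operations per public state for each digit of accuracy. For games of Hold'em type with one private card, hand rankings bring the total to nearly the size of the game tree.

The results are asymptotic. We have not analyzed rounding errors. The logarithmic factors are large, and so are the constants of fast matrix multiplication. Also, with cumulative sums, a first-order iteration processes the endings in only $O(PK)$ operations, so smoothing methods remain preferable at low accuracy.

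Two exponents are left open. One is the factor $K^{1/4}$ for two private cards. The other is the gap between our bound $\tilde O(PK^{5/2})$ and the cost $O(PK^\omega)$ of a single factorization. One obstacle is common to both: opening a node costs a dense matrix-vector product, even when only one coordinate below it has moved.
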